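\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcounter{hypA}
\newenvironment{hypA}{\refstepcounter{hypA}\begin{itemize}
  \item[({\bf A\arabic{hypA}})]}{\end{itemize}}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\xo}{\mathsf{o}}
\newcommand{\xa}{\mathsf{a}}
\newcommand{\xb}{\mathsf{b}}
\newcommand{\xc}{\mathsf{c}}
\newcommand{\xh}{\mathsf{h}}
\newcommand{\xr}{\mathsf{r}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large \textbf{Online Bayesian Inference for a Finite Hidden Markov Model\\[2pt] Can Need Linear Memory in the Worst Case}}
\end{center}
\begin{center}
Claude\\
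Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how small the bias of an online method for Bayesian static parameter inference can be, when the method does not keep the past observations. The model is the standard hidden Markov model with $K\geq 10$ states, $m\geq K+170000$ observation letters and a symmetric Dirichlet prior; it is fixed as the time $n$ grows. For every $\varepsilon>0$ there is a $c>0$ such that, for large $n$, every randomized one-pass algorithm with at most $cn$ bits of memory and output in $[0,1]$ estimates the predictive probability of a given letter with bias at least $1/2-\varepsilon$ on some observation sequence. Neither the order $n$ nor the value $1/2$ can be improved. The same bound holds for a function of the parameter alone, and linear memory is also needed to estimate the marginal likelihood within a constant factor. The hard sequences are worst-case ones and are not drawn from the model. If the prior is restricted to parameters whose entries are at least $a$, the bias bound remains valid up to times of order $1/a$.
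\end{abstract}

\section{Introduction}

A finite state-space model consists of a hidden Markov chain $\{X_n\}_{n\geq0}$ on a set $\mathsf{X}$ of $K$ states and observations $\{Y_n\}_{n\geq1}$ in $\mathsf{Y}=\{1,\dots,m\}$. The static parameter $\theta=(f,g)$ is the pair of transition and emission matrices, and the probability of $(x_{0:n},y_{1:n})$ is
\begin{equation}
\frac1K\prod_{k=1}^n f(x_{k-1},x_k)\,g(x_k,y_k).\label{eq:model}
\end{equation}
The usual prior gives independent Dirichlet laws to the rows of $f$ and $g$. One wants to follow the posterior $\pi_n$ of $(\theta,x_{0:n})$ as the observations arrive.

If the hidden states were observed, a table of counts with $\mathcal{O}(\log n)$ bits would give the posterior exactly. If $\theta$ were known and positive, a bounded number of bits would give the filter to any fixed accuracy \cite{feng}. When both are unknown, the available sequential Monte Carlo (SMC) methods each give something up; see the reviews \cite{jacob,kantas}. Methods that attach counts to the particles \cite{fearnhead,storvik} suffer from path degeneracy. SMC$^2$ \cite{chopin} is consistent, but it stores all the data and returns to them. Nested particle filters are recursive, and their time-uniform guarantees need additional assumptions \cite{crisan}.

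Zhou and Jasra \cite{zhou} proposed to accept some bias in exchange for a bounded cost. They run SMC$^2$ on blocks of $T$ observations and pass only a kernel density estimate from one block to the next. Under strong mixing assumptions they bound the asymptotic bias uniformly in the number of blocks. They leave two directions open: to replace the kernel estimate by another approximation, and to study the bias with finitely many particles.

This article shows how far those directions can go for \eqref{eq:model} with a Dirichlet prior, $K\geq10$ and $m\geq K+170000$. As in \cite{zhou}, the observations are treated as a fixed sequence. We prove that with $o(n)$ bits of memory the worst-case bias for $\Prob(Y_{n+1}=1|y_{1:n})$ is at least $1/2-o(1)$, for every estimate with values in $[0,1]$. This is the bias of the method that ignores the data and reports $1/2$. With $n\lceil\log_2m\rceil$ bits one can store the data and have no bias. So in the worst case the storage of the data by SMC$^2$ is necessary up to a constant factor, whatever approximation is passed between blocks. We know of no published memory lower bound that grows even like a power of $n$ for Bayesian inference in a fixed model with finite state and observation spaces.

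The proof shows that the posterior can serve as a random-access memory. A prefix of the data stores a number of bits proportional to $n$. The remaining data concentrate the posterior near a parameter whose digits spell an address, and the prediction of the next letter is then the bit at that address. There are two obstacles. The prefix has only a bounded number of letters per bit, so it cannot write an address beside each bit. Also, the prefix is a positive fraction of the data, and yet it must move the posterior by little more than $n^{-1/2}$, or the digits of the address would be lost.

Section \ref{sec:cons} defines the algorithms, constructs the hard sequences and discusses related work. Section \ref{sec:theory} states the results, which are proved in the appendices. Section \ref{sec:summary} lists some open questions.

\section{Construction}\label{sec:cons}

\subsection{Notations}

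For an array, $|\cdot|$ is the largest absolute value of an entry. For a matrix, $\|\cdot\|$ is the largest absolute row sum. The Euclidean norm is $|\cdot|_2$. A subword consists of consecutive letters, and $y^k$ is the letter $y$ repeated $k$ times. The \emph{balanced sequence of density} $v\in[0,1]$ is the binary sequence $\lfloor tv\rfloor-\lfloor(t-1)v\rfloor$, $t\geq1$. Any $\ell$ consecutive terms of it have a sum within $1$ of $\ell v$. The symbol $\iota$ always denotes a bit.

The construction has four constants, chosen in this order: $\delta\in(0,1/16)$, a large integer $R$, a small $\kappa>0$ with $1/\kappa$ an integer, and a small $\eta>0$. The letters $c,C$ denote positive constants that may change between lines. They may depend on the model, the prior, $\delta$, $R$ and $\kappa$, but not on $\eta$, $n$, the stored bits or the address. Terms $o(1)$ refer to $n\to\infty$, and are uniform in the bits, the address and the values of $\theta$ under consideration.

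\subsection{Online Algorithms}

An \emph{algorithm with $M$ bits} has a random seed, independent of the data, and a memory $S_t\in\{0,1\}^M$. The memory $S_0$ is a function of the seed, and $S_t$ is a function of $(S_{t-1},y_t)$ and the seed. The estimate $\hat\varphi\in[0,1]$ is a function of $S_n$ and the seed. These functions may depend on $t$ and $n$. We place no limit on their computing time, and the seed is not counted as memory. For a test function $\varphi$ with values in $[0,1]$, the smallest worst-case bias is
$$
\mathsf{B}_n(M,\varphi)=\inf\ \max_{y_{1:n}\in\mathsf{Y}^n}\big|\Exp[\hat\varphi]-\pi_n(\varphi)\big|,
$$
where the infimum is over algorithms with $M$ bits and the expectation is over the seed.

We use two test functions, neither of which depends on $n$ or on the labelling of the states. Let $x^{(y)}$ be the maximizer of $g(\cdot,y)$, which is almost surely unique, and set
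$$
\varphi_1(\theta,x_n)=\sum_{x}f(x_n,x)g(x,1),\qquad
\varphi_2(\theta)=\frac{f(x^{(3)},x^{(1)})}{f(x^{(3)},x^{(1)})+f(x^{(3)},x^{(2)})}.
$$
Thus $\pi_n(\varphi_1)=\Prob(Y_{n+1}=1|y_{1:n})$, while $\varphi_2$ involves only the static parameter.

\subsection{Hidden States}

One state $\xo$ is called \emph{idle}. The other $K-1$ states are \emph{active}, and form the directed graph
$$
\xa_\iota\to\xr_\iota\to\xb,\qquad \xb\to\xh_1\to\xh_2\to\xh_3\to\xb,\qquad \xb\to\xc_1\to\cdots\to\xc_{K-9}\to\xa_\iota\qquad(\iota=0,1).
$$
This graph is strongly connected and has no cycle of length two. Define a transition matrix $f^*$ by $f^*(\xo,\xo)=1$ and, for active $x$, by $f^*(x,x)=1-\delta$, with the remaining mass divided equally among the edges leaving $x$. Let $F$ be the active block of $f^*$ divided by $1-\delta$, and put $\lambda=\delta/(1-\delta)$.

\subsection{Storing Bits in a Word}\label{sec:word}

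Let $\Sigma$ consist of the eight letters $0$, $1$, $\texttt{(}$, $\texttt{)}$, $\bullet$, $\ominus$, $\vdash$, $\dashv$ and the $48$ \emph{test letters} $(l,\tau_1,\tau_2)$, with $l\in\mathbb{Z}/12\mathbb{Z}$ and $\tau_1,\tau_2\in\{0,1\}$. We store $z=(z_0,\dots,z_{N-1})\in\{0,1\}^N$, $N\geq2$, in a word $w(z)$ over $\Sigma$.

Let $\beta$ be a sufficiently large absolute integer. For each \emph{level} $j\geq0$ put
$$
\beta_j=\beta^{2^{\lfloor j/12\rfloor}},\qquad P_j=\prod_{k<j}\beta_k,\qquad G_j=\lceil2\log\beta_j\rceil .
$$
Every integer $t\geq0$ has a unique expansion $t=\sum_jt_jP_j$ with digits $0\leq t_j<\beta_j$. Let $J$ be the least integer with $P_J\geq N$. The \emph{centres} of level $j$ are the values of
$$
\mu_j(t)=\frac12+\sum_{k\leq j,\ k\equiv j\ (\mathrm{mod}\ 12)}t_k\beta_k^{-4},\qquad t\geq0.
$$
There are at most $\beta_j^2$ of them, they lie in $[1/2,1]$, and they are at least $\beta_j^{-4}$ apart. As $\beta_{k+12}=\beta_k^2$, the terms after index $k$ sum to at most $2\beta_k^{-6}$. Hence $\mu_j(t)$ determines $t_j$, which we call the digit of that centre.

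The \emph{test} for a centre $\mu$ of level $j$ consists of $\bullet\,\texttt{(}$, then $\beta_j^9$ test letters with $l\equiv j$, then $\texttt{)}\,\bullet$. Along these test letters, $\tau_1$ and $\tau_2$ are the balanced sequences of densities $\mu$ and $\mu^2-G_j\beta_j^{-9}$.

A \emph{block} of level $j<J$ is a maximal set of positions $t<N$ with the same value of $\lfloor t/P_j\rfloor$. Its positions share a digit $t_j$. The word of the block consists of, in order:
\begin{enumerate}
\item the tests for all centres of level $j$ whose digit is not $t_j$, followed by $\ominus^{G_j}$;
\item if $j=0$, the \emph{data pair} $z_t\,\bullet$; if $j>0$, the words of its blocks of level $j-1$, in decreasing order of position;
\item the tests for all centres of level $j$ whose digit is $t_j$.
\end{enumerate}
The word $w(z)$ lists the words of the blocks of level $J-1$, in decreasing order of position. There are at most $2N/P_j$ blocks of level $j$, and items 1 and 3 take at most $2\beta_j^{11}$ letters in each. Since $P_j\geq(\beta_j/\beta)^{12}$,
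\begin{equation}
\sum_{j\geq0}\beta_j^{11}/P_j<\infty.\label{eq:summable}
\end{equation}
So the length of $w(z)$, which does not depend on $z$, lies between $2N$ and $CN$.

A position $i<N$ is encoded in the twelve numbers $\xi_l=\frac12+\sum_{k\equiv l}i_k\beta_k^{-4}$. It defines the following weights $\omega_i(x,\sigma)$ for active $x$ and $\sigma\in\Sigma$. All weights not listed are zero.
\begin{center}
\begin{tabular}{ll}
\toprule
State & Weights\\
\midrule
$\xa_0,\xa_1$ & $1$ on every letter except $\dashv$\\
$\xr_\iota$ & $1$ on the letter $\iota$\\
$\xb$ & $e^{-\rho}$ on $0$ and $1$; \ $e^{-1}$ on $\ominus$; \ $1$ on every other letter except $\vdash$\\
$\xh_1$ & $2\lambda^{-4}$ on $\texttt{(}$\\
$\xh_2$ & $\exp(2\xi_l\tau_1-\tau_2-\xi_l^2)$ on $(l,\tau_1,\tau_2)$\\
$\xh_3$ & $1$ on $\texttt{)}$\\
\bottomrule
\end{tabular}
\end{center}
The number $\rho\in[-10,10]$ depends only on $N$ and $i$, and is given in \eqref{eq:rho}. Put $W(\sigma)=F\diag\omega_i(\cdot,\sigma)$, and extend $W$ to words by multiplication. A path from $\xa_\iota$ to $\xb$ through $w(z)$ must cross at a position that holds the bit $\iota$. Lemma \ref{lem:word} shows that the tests make position $i$ outweigh all the others together.

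\subsection{The Observation Sequences}\label{sec:seq}

\subsubsection{Prefix}

Set $D=1500$, $q=\lfloor(\eta n)^{1/(D+3)}\rfloor$ and $N=q^3$. We store $B=q^{D+3}$ bits, arranged as one string $z^v\in\{0,1\}^N$ for each $v$ in the grid $\{0,1/q,\dots,(q-1)/q\}^D$. Let $L$ be three times the length of $w(z^v)$. Then $q^3\leq L\leq Cq^3$, so that
\begin{equation}
\log L/\log n\to3/(D+3),\qquad L^{500}=o(n).\label{eq:L}
\end{equation}
The \emph{record} of $v$ is the word ${\vdash}^{L/3}\,w(z^v)\,{\dashv}^{L/3}$, with a tag $(k,\tau)\in\{0,\dots,D\}\times\{0,1\}$ attached to each letter. Its first and last thirds are its \emph{flanks}. The index $k$ runs cyclically along the record. The bits $\tau$ attached to a given $k$ form the balanced sequence of density $v_k$ if $k\geq1$, and of density $|v|_2^2/D$ if $k=0$.

The tagged alphabet $\Sigma'$ has $56\times3002=168112$ letters. We regard it as a subset of $\mathsf{Y}$. From the other letters we reserve a letter $\texttt{?}$ and a \emph{private letter} $s_x$ for each state $x$, where $s_{\xa_1},s_{\xa_0},s_\xo$ are the letters $1,2,3$ of $\mathsf{Y}$.

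The prefix $y'(z)$ starts with $s_\xo^5$. It then lists every record $R$ times, each copy followed by $s_\xo^5$. Next come pairs $\sigma s_\xo$, $\sigma\in\Sigma'$, until each letter of $\Sigma'$ has occurred exactly $Rq^DL$ times. Finally, letters $s_\xo$ bring the length to $n'=Rq^DL/\kappa$. For small $\kappa$ this is possible, with at least five letters in the last step. Every letter of $\Sigma'$ has frequency exactly $\kappa$ in the prefix. Also $n'\leq C\eta n$, and we take $\eta$ so small that $n'\leq n/4$.

\subsubsection{Suffix}

An \emph{address} is a pair $(v^*,i)$, and refers to the bit $z^{v^*}_i$. The copies of the record of $v^*$ are the \emph{target records}. Define tag weights by
$$
\log\chi(k,\tau)=2v^*_k\tau\quad(k\geq1),\qquad\log\chi(0,\tau)=\frac1{2q^2}-|v^*|_2^2-D\tau,
$$
and put $\gamma=1/(2(D+1)q^2)$. Over any $\ell$ consecutive letters of the record of $v$,
\begin{equation}
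\sum\log\chi=\ell\Big(\gamma-\frac{|v-v^*|_2^2}{D+1}\Big)+\mathcal{O}(1).\label{eq:drift}
\end{equation}
The bracket equals $\gamma>0$ for $v=v^*$, and is at most $-c|v-v^*|_2^2$ otherwise.

Let $\theta^*=(f^*,g^*)$, where for $y=(\sigma,k,\tau)\in\Sigma'$ and active $x$
$$
g^*(\xo,y)=\kappa,\qquad g^*(x,y)=\frac{\kappa\,\omega_i(x,\sigma)\chi(k,\tau)}{1-\delta},\qquad g^*(\xa_\iota,\texttt{?})=\kappa,
$$
and every state puts its remaining mass on its own private letter. We take $\kappa$ so small that $g^*(x,s_x)\geq1-\delta$ for all $x$. The positions of the zeros of $\theta^*$ do not depend on the address, and the other entries are at least $c$. The row $g^*(\xo,\cdot)$ is the empirical law of the prefix.

Under $\theta^*$, draw independent observation sequences $y^{\mathrm{id}}$, started from $\xo$, and $y^{\mathrm{ac}}$, started from $\xb$. We call them the \emph{samples}. Their lengths sum to $n-n'-22$ and differ by at most one. If $x$ is the last hidden state of the second sample, the suffix is
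\begin{equation}
y''(v^*,i)=y^{\mathrm{id}}\ s_\xo^5\ s_\xb^5\ y^{\mathrm{ac}}\ s_x^5\ s_\xo^5\ \texttt{??}.\label{eq:suffix}
\end{equation}
For each address the proof fixes one realization of the samples, which works for all $z$.

\subsection{Related Results and Methods}

The closest lower bound that we know is that of Munteanu et al.~\cite{munteanu}: one-pass approximation of logistic regression in the plane needs $\Omega(n/\log n)$ bits. From it we take the plan of isolating one item by a linear function, as in \eqref{eq:drift}, and of reducing from the index problem \cite{kremer}. There, each observation is a point of the plane and carries its own address. On a fixed alphabet the counts are sufficient for any i.i.d.~model, so a linear bound has to come from the order of the observations. The memory bounds of \cite{brown,raz} hold for random data, and grow with the dimension of the model. For regular i.i.d.~models with $d$ parameters, approximately sufficient statistics take about $(d/2)\log_2n$ bits \cite{hayashi}.

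Han, Jiang and Wu \cite{han} use the mixture of hidden Markov models under the uniform prior, with a slightly different initial condition, to build a predictor of optimal order of risk. They compute it in time $n^{\mathcal{O}(K^2+Km)}$. Sharan et al.~\cite{sharan} show that short windows predict well on average when the data come from a hidden Markov model. Our bounds concern the computation of the Bayesian answer. They do not exclude good prediction by other means.

Several ingredients are classical. Information is placed in the digits of a real weight in \cite{rabin,siegelmann}. Lemma \ref{lem:ident} is the usual identification from triples of letters \cite{anandkumar,chang}, and Proposition \ref{prop:conc} follows the testing argument of \cite{schwartz}.

\section{Theoretical Results}\label{sec:theory}

The model is \eqref{eq:model}, under the following assumptions.

\begin{hypA}
$K\geq10$ and $m\geq K+170000$ are fixed.
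\end{hypA}
\begin{hypA}
Under the prior, the rows of $f$ and $g$ are independent and have symmetric Dirichlet laws with a fixed parameter $\alpha>0$.
\end{hypA}

The case $\alpha=1$ is the uniform prior. We have not tried to optimize the numbers in (A1).

\subsection{Retrieval}

The first result says that the posterior retains a linear number of arbitrary bits, and that later data can recall any one of them. It is proved in Appendix \ref{app:a}.

\begin{theorem}\label{theo:ret}
Assume (A1-2) and let $\varepsilon\in(0,1/2)$. There exist $c_0>0$ and $n_0$ with the following property. For every $n\geq n_0$ there are integers $B\geq c_0n$ and $n'<n$, prefixes $y'(z)\in\mathsf{Y}^{n'}$ for $z\in\{0,1\}^B$, and suffixes $y''(j)\in\mathsf{Y}^{n-n'}$ for $1\leq j\leq B$, such that for all $z$ and $j$, given $y_{1:n}=y'(z)y''(j)$, each of
$$
\pi_n(\varphi_1),\qquad\pi_n(\varphi_2),\qquad1-\Prob(Y_{n+1}=2|y_{1:n})
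$$
is within $\varepsilon$ of $z_j$.
\end{theorem}

\subsection{Bias}

The main result and its two extensions are proved in Appendix \ref{app:b}.

\begin{theorem}\label{theo:bias}
Assume (A1-2) and let $\varepsilon\in(0,1/2)$. There exist $c_1>0$ and $n_1$ such that, for $n\geq n_1$, $M\leq c_1n$ and $\varphi\in\{\varphi_1,\varphi_2\}$,
$$
\mathsf{B}_n(M,\varphi)\geq\frac12-\varepsilon .
$$
\end{theorem}

\begin{rem}
One always has $\mathsf{B}_n(0,\varphi)\leq1/2$ and $\mathsf{B}_n(n\lceil\log_2m\rceil,\varphi)=0$. Hence $\mathsf{B}_n(M_n,\varphi)\to1/2$ whenever $M_n=o(n)$, and every fixed bias below $1/2$ costs $\Theta(n)$ bits. Self-normalized particle estimates lie in $[0,1]$, as we require. For other estimates, projection onto $[0,1]$ gives the same bound for the mean absolute error.
\end{rem}

\begin{rem}
With $N_\theta$ parameter particles, $N_x$ state particles and blocks of length $T$, the method of \cite{zhou} stores $\mathcal{O}(N_\theta N_xT)$ numbers. For a worst-case bias below $1/2-\varepsilon$, the product of $N_\theta N_xT$ and the number of bits per number must therefore grow linearly in $n$. This does not conflict with the theorems of \cite{zhou}. Both concern the limit $N_\theta\to\infty$, and the bound on the bias assumes that ratios of potentials are bounded uniformly in $\theta$, which fails under (A2).
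\end{rem}

\begin{prop}\label{prop:ext}
Assume (A1-2).
\begin{enumerate}
\item[(i)] Fix $A\geq1$. An algorithm with real output that, for every $y_{1:n}$, returns the marginal likelihood $p(y_{1:n})$ within a factor $A$ with probability at least $9/10$ needs $\Omega(n)$ bits.
\item[(ii)] Let $\varepsilon\in(0,1/2)$, and condition the prior on all entries of $f$ and $g$ being at least $a\in(0,1/m)$. There are $c_1,c_2>0$ and $n_1$, independent of $a$, for which the bound of Theorem \ref{theo:bias} holds when $n_1\leq n\leq c_2/a$. In particular, a bias below $1/2-\varepsilon$ at all times and on all sequences needs $\Omega(1/a)$ bits as $a\to0$.
\end{enumerate}
\end{prop}

\section{Summary}\label{sec:summary}

For a hidden Markov model with ten or more states, a large fixed alphabet and a Dirichlet prior, sublinear memory gives asymptotically no better worst-case bias for $\varphi_1$ or $\varphi_2$ than ignoring the data. A non-trivial time-uniform guarantee for a block method with finite memory must therefore restrict the model, the prior, the data or the test function. Under the restriction that all entries be at least $a$, the memory must still be at least of order $1/a$.

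Three questions are not answered here. The first is whether linear memory is needed for small models, such as those with two states or two letters. The second concerns data drawn from the model, to which our adversarial prefix does not apply. The third is the computing time per observation of an algorithm that is allowed to store and revisit all the data.

\appendix

\section{Technical Results: Retrieval}\label{app:a}

Fix an address $(v^*,i)$, and let $y_{1:n}$ be the prefix followed by the suffix \eqref{eq:suffix}. An entry of $\theta$ is \emph{null} if the same entry of $\theta^*$ is zero. The \emph{weight} of a hidden path is \eqref{eq:model}, and its \emph{null factors} are the factors that are null entries. Put
$$
u_\iota=f(\xo,\xa_\iota),\qquad u=u_0+u_1,\qquad\zeta=u_1/u,\qquad Z_\iota=W(w(z^{v^*}))(\xa_\iota,\xb).
$$
Under the prior, $\zeta$ is Beta$(\alpha,\alpha)$ and is independent of the remaining coordinates, namely $u$ and the entries other than $u_0,u_1$. Let $\Theta_n$ be the set of $\theta$ such that:
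\begin{itemize}
\item the non-null entries are within $L/\sqrt n$ of those of $\theta^*$;
\item $u$, and every null entry other than $u_0,u_1$, lies in $[1/(nL),\,2L^3/n]$;
\item $\zeta\in[L^{-5},1-L^{-5}]$.
\end{itemize}
This is a product set in $\zeta$ and the remaining coordinates. On it, for large $n$,
\begin{equation}
\text{null entries lie in }[L^{-6}/n,\ L^4/n],\qquad\text{non-null entries are at least }c.\label{eq:null}
\end{equation}

The non-null entries of $g^*$ in the column of a non-private letter are $\kappa$ times numbers bounded above and below independently of $\kappa$. The column of a private letter has one non-null entry. So there is a $C_*\geq K$, \emph{independent of $\kappa$}, with the following property for large $n$. On $\Theta_n$, the ratio of two non-null entries of $f$, times the ratio of two non-null entries in one column of $g$, is at most $C_*/K$. Put $\ell_n=\lfloor\log L/\log C_*\rfloor$. Call the samples \emph{regular} if any $\ell_n$ consecutive letters of either one include a private letter.

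\begin{proof}[Proof of Theorem \ref{theo:ret}]
Take $\delta\leq\varepsilon/8$. Choose $R$ so that $(1-2\delta)^R\leq\delta(1-\delta)^R\,\Prob(\zeta\leq\delta)$ under the prior. Given the hidden paths, the letters of the samples are independent, and each is non-private with probability at most $C'\kappa$, where $C'$ does not depend on $\kappa$. So the samples fail to be regular with probability at most $n(C'\kappa)^{\ell_n}$. By \eqref{eq:L} we can fix $\kappa$, independently of $\eta$, so that this tends to zero. Then choose $\eta$ as in Proposition \ref{prop:conc}. For large $n$ we have $B\geq\eta n/2$, and for each address we can fix regular samples that satisfy the conclusion of that proposition.

The prior, the likelihood and the three quantities in the theorem are invariant under relabelling of the states. For large $n$ the relabellings of $\Theta_n$ are disjoint. At a cost of $o(1)$ we may therefore condition on $\theta\in\Theta_n$, where $\varphi_2=\zeta$. By Proposition \ref{prop:fact} and the product structure, the posterior probability that $X_n\in\{\xa_0,\xa_1\}$ is then $1-o(1)$. Moreover, the posterior probability that $X_n=\xa_1$ and the posterior mean of $\zeta$ both equal $\bar\zeta+o(1)$, where
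$$
\bar\zeta=\frac{\Exp[\zeta\,(Z_0(1-\zeta)+Z_1\zeta)^R]}{\Exp[(Z_0(1-\zeta)+Z_1\zeta)^R]},\qquad\zeta\sim\mathrm{Beta}(\alpha,\alpha).
$$
Here the restriction on $\zeta$ has been dropped. This costs $o(1)$, because the integrands are at most $(Z_0\vee Z_1)^R$ and the denominator is at least $c(Z_0\vee Z_1)^R$.

Suppose that the addressed bit is $0$. By Lemma \ref{lem:word}, $Z_0(1-\zeta)+Z_1\zeta$ lies between $Z_0(1-\zeta)$ and $Z_0(1-\zeta/2)$. Splitting the numerator at $\zeta=4\delta$ gives
$$
\bar\zeta\leq4\delta+\frac{(1-2\delta)^R}{(1-\delta)^R\,\Prob(\zeta\leq\delta)}\leq5\delta .
$$
By symmetry, $\bar\zeta\geq1-5\delta$ if the bit is $1$. This settles $\varphi_2$. From the state $\xa_\iota$, the next letter is $s_{\xa_\iota}$ with probability at least $(1-\delta)^2-o(1)$. So if the bit is $\iota$, the predictive probability of $s_{\xa_\iota}$ is at least $(1-5\delta)(1-\delta)^2-o(1)\geq1-8\delta$, and that of $s_{\xa_{1-\iota}}$ is at most $8\delta$. This settles the other two quantities.
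\end{proof}

\begin{prop}\label{prop:conc}
Let $\eta$ be small enough. With probability $1-o(1)$ the samples are such that, for every $z$, the posterior probability that some relabelling of $\theta$ lies in $\Theta_n$ is $1-o(1)$.
\end{prop}

\begin{proof}
Relabel $\theta$ so that $\Delta=|\theta-\theta^*|$ is smallest. Call $\theta$ \emph{bad} if $\Delta>L/\sqrt n$ or some null entry exceeds $L^3/n$. If $\theta$ is not bad and all its entries are at least $1/(nL)$, then $\theta\in\Theta_n$. By Lemma \ref{lem:small} it is enough to show that the bad set has posterior mass $o(1)$.

\emph{Step 1: a test.} For a probability $\nu$ on $\mathsf{X}$, let $\cT(\theta,\nu)$ be the law of $Y_{1:3}$ when $X_1\sim\nu$. Let $\nu^*$ be the average of $\delta_\xo$ and the invariant law of the active block of $f^*$. It is fixed and strictly positive. Put $\cT^*=\cT(\theta^*,\nu^*)$. Write $\mathbf{y}$ for the pair of samples, and $\hat\cT$ for the empirical law of the triples of consecutive letters within them. There are at least $n/2$ such triples. Let $E$ be the event that $|\hat\cT-\cT^*|\leq\log n/\sqrt n$ and that no triple of $\cT^*$-probability zero occurs.

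Let $P_\theta^{x,x'}$ be the law of $\mathbf{y}$ under $\theta$ from the initial states $x,x'$, and put $P_*=P_{\theta^*}^{\xo,\xb}$. The active block of $f^*$ is fixed, irreducible and aperiodic. So under $P_*$ the entries of $\hat\cT-\cT^*$ have mean and variance $\mathcal{O}(1/n)$, uniformly in $g^*$. Hence $P_*(E)=1-o(1)$. We claim that for bad $\theta$
\begin{equation}
P_\theta^{x,x'}(E)\leq\begin{cases}Ce^{-cn\Delta^2}&\text{if }\Delta>L/\sqrt n,\\ Ce^{-cL^3}&\text{otherwise.}\end{cases}\label{eq:test}
\end{equation}

Let $\hat\nu$ be the empirical law of the hidden states at the first letters of the triples. Divide the triples into six classes, by sample and by starting time modulo $3$. Given $(X_{0:t},Y_{1:t-1})$, the triple $Y_{t:t+2}$ has law $\cT(\theta,\delta_{X_t})$. Azuma's inequality in each class gives
\begin{equation}
P_\theta^{x,x'}\big(|\hat\cT-\cT(\theta,\hat\nu)|\geq r\big)\leq Ce^{-cnr^2}.\label{eq:azuma}
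\end{equation}
By Lemma \ref{lem:ident}, on $E$ we have $|\hat\cT-\cT(\theta,\hat\nu)|\geq c\Delta-\log n/\sqrt n$. This gives the first case of \eqref{eq:test}.

In the second case, the first marginal of $\cT(\theta,\hat\nu)$ gives $s_x$ a mass of at most $\hat\nu(x)+\Delta$, and that of $\cT^*$ gives it at least $\nu^*(x)/2$. By \eqref{eq:azuma} with a small constant $r$, outside an event of probability $Ce^{-cn}$, the event $E$ implies $\min_x\hat\nu(x)\geq c$. Take a null entry that exceeds $L^3/n$. If it is $f(x_1,x_2)$, consider the triple $s_{x_1}s_{x_2}s_{x_2}$. If it is $g(x_1,y)$, consider $s_{x_1}\,y\,s_{x_1}$. This triple has $\cT^*$-probability zero; in the latter case this uses the absence of cycles of length two. When $\min_x\hat\nu(x)\geq c$, its conditional probabilities $\cT(\theta,\delta_{X_t})$ sum to at least $cL^3$ in one of the six classes. In each class, the indicator that the triple has not yet occurred, times the exponential of the sum of its conditional probabilities so far, is a supermartingale, since $(1-r)e^r\leq1$. Markov's inequality completes the proof of \eqref{eq:test}.

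\emph{Step 2: the likelihood.} Put $\Lambda=\prod_{t\leq n'}g^*(\xo,y_t)$, which does not depend on $z$. Since $g^*(\xo,\cdot)$ is the empirical law of the prefix, $\prod_{t\leq n'}f(\xo,\xo)g(\xo,y_t)\leq\Lambda$ for every $\theta$. Suppose that $\Delta\leq\kappa/2$. Apply Lemma \ref{lem:idle}(i) to the $R+1$ pieces of the prefix outside the target records, and the bound $\|Q_y\|\leq C$ to the $RL$ letters inside them. From any initial state, the prefix then has probability at most $\Lambda e^{Cn'\Delta^2+CL}$. This also holds for $\Delta>\kappa/2$, because $\Lambda\geq\kappa^{n'}$. Hence for every $\theta$ the likelihood satisfies
\begin{equation}
p_\theta(y_{1:n})\leq\Lambda\,e^{Cn'\Delta^2+CL}\sum_{x,x'}P_\theta^{x,x'}(\mathbf{y}).\label{eq:upper}
\end{equation}

For a lower bound, consider $\theta=(1-1/n)\theta^*+\theta'/n$, where $\theta'$ ranges over the parameters with all entries at least $1/(2m)$. These have prior mass at least $n^{-C}$. Keep the paths that stay in $\xo$ from time $0$ to the end of $y^{\mathrm{id}}$ and are in $\xb$ just before $y^{\mathrm{ac}}$. Each factor in the prefix or the samples is at least $1-1/n$ times its value under $\theta^*$. Each factor at the other $22$ letters is at least $c/n$. Thus
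\begin{equation}
p(y_{1:n})\geq n^{-C}\Lambda P_*(\mathbf{y}).\label{eq:lower}
\end{equation}

\emph{Step 3: conclusion.} By \eqref{eq:upper} and \eqref{eq:lower}, for every $z$ the bad set has posterior mass at most
$$
\Xi(\mathbf{y})=n^C\int_{\mathrm{bad}}e^{Cn'\Delta^2+CL}\sum_{x,x'}\frac{P_\theta^{x,x'}(\mathbf{y})}{P_*(\mathbf{y})}\,\pi_0(d\theta),
$$
where $\pi_0$ is the prior. We have $n'\leq C\eta n$, and the constants do not depend on $\eta$. For small $\eta$, \eqref{eq:test} and \eqref{eq:L} therefore give
$$
\Exp_{P_*}[\mathbb{I}_E\,\Xi]\leq n^Ce^{CL}\big(e^{-cL^2}+e^{CL^2-cL^3}\big)=o(1).
$$
The result follows from Markov's inequality.
\end{proof}

\begin{prop}\label{prop:fact}
Let the samples be regular and $\theta\in\Theta_n$. After removing hidden paths that carry a fraction $o(1)$ of the total weight, every path ends in $\xa_0$ or $\xa_1$. Those that end in $\xa_\iota$ have total weight
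$$
(1+o(1))\,\Phi(\theta)\,(Z_0u_0+Z_1u_1)^R\,u_\iota ,
$$
where $\Phi(\theta)>0$ depends on neither $\iota$ nor $\zeta$.
\end{prop}

\begin{proof}
We use \eqref{eq:L} and \eqref{eq:null} throughout.

\emph{Step 1: barriers.} The \emph{barriers} are the following subwords of the form $s_x^5$: the first and last five letters of the prefix, the five letters on each side of each target record, and the four shown in \eqref{eq:suffix}. Their number is bounded. Consider a path that is not in $x$ at the middle of a barrier $s_x^5$. If it visits $x$ within the barrier on both sides of the middle, replace the states between two such visits by $x$. This removes a null factor and creates none, so the ratio of the old weight to the new is at most $CL^4/n$. Otherwise, at least three of its five emissions are null, and we replace all five states by $x$. At most two of the new factors are null, so the ratio is at most $C(L^4/n)^3(L^{-6}/n)^{-2}=CL^{24}/n$. Each new path comes from at most $K^5$ old ones.

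We may thus keep only the paths that are in $x$ at the middle of every barrier $s_x^5$. Their total weight is a product over the segments into which these middles cut the sequence. We now evaluate each factor.

\emph{Step 2: short segments.} In the initial segment, the path that stays in $\xo$ is the only one without a null factor. In a segment $s_x^2s_{x'}^3$ between adjacent barriers of the suffix, one of $x,x'$ is idle and the other is active. The path that follows the letters has one null factor, $f(\xo,\xb)$ or $f(x,\xo)$, and every other path has at least two. The other paths thus have relative weight at most $CL^{14}/n$. So these segments contribute factors free of $\zeta$, up to $1+o(1)$.

In the final segment $s_\xo^2\texttt{??}$, the only paths with fewer than two null factors are $\xo\,\xo\,\xa_\iota\,\xa_\iota$, and the others can be removed in the same way. The weight of such a path is $(1+o(1))u_\iota$ times a constant that is the same for both values of $\iota$.

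\emph{Step 3: the samples.} In a segment that contains a sample, let $x^\circ$ be the hidden path that generated it, continued constantly into the two barriers. It has no null factor, and it is either always idle or always active. Say that a path \emph{strays} at a time when it is active and $x^\circ$ is idle, or the reverse. Call a time an \emph{anchor} if the letter is some $s_x$ and the path is in $x$. At an anchor the path agrees with $x^\circ$, and both ends of the segment are anchors.

For a path that strays, let $t_1<t_2$ be the consecutive anchors around the first time at which it does. Let $k$ be the number of private letters strictly between them. By regularity, $t_2-t_1\leq(k+1)\ell_n$. On $(t_1,t_2]$ the path has at least $k$ null emissions and at least two null transitions. Replace it by $x^\circ$ on this interval. The ratio of the old weight to the new is at most $(C_*/K)^{t_2-t_1}(CL^4/n)^{k+2}$. The pair $(t_1,k)$ determines $t_2$, and given this pair each new path comes from at most $K^{t_2-t_1}$ old ones. As $C_*^{\ell_n}\leq L$, the paths that stray have relative weight at most
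$$
n\sum_{k\geq0}L^{k+1}(CL^4/n)^{k+2}\leq CL^9/n .
$$
The other paths never use $u_0$ or $u_1$, so their weight is free of $\zeta$.

\emph{Step 4: the prefix outside the target records.} By Lemma \ref{lem:idle}(ii), each such segment contributes $(1+o(1))\prod_tf(\xo,\xo)g(\xo,y_t)$. The product is free of $\zeta$.

\emph{Step 5: a target record.} This segment consists of $s_\xo^2$, the record and $s_\xo^3$, and its paths run from $\xo$ to $\xo$. Divide all weights by that of the path that stays in $\xo$, which is free of $\zeta$. Replace the non-null entries by their values under $\theta^*$. This changes each weight by a factor $(1+\mathcal{O}(L/\sqrt n))^{\mathcal{O}(L)}=1+o(1)$.

The times at which a path has a null factor cut it into stretches that are wholly idle or wholly active, and the first stretch is idle. An idle stretch has weight $1$. An active stretch lies inside the record. By Lemma \ref{lem:word}(ii) and \eqref{eq:drift}, the paths on an active stretch of length $\ell$ have total weight at most $CL^{150}e^{\gamma\ell}$. Each null factor contributes at most $CL^4/n$, and there are at most $CL$ choices for its time, type and states. So the paths that have $k$ null factors, and whose active stretches have total length at most $\ell$, weigh at most
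\begin{equation}
(CL^{155}/n)^k\,e^{\gamma\ell}.\label{eq:knull}
\end{equation}

Call a path \emph{principal} if it has at most two null factors and is active at some time in each flank. Its null factors must be one departure from $\xo$ and one return. It therefore enters some $\xa_\iota$ in the first flank and stays there to the end of that flank. It crosses $w(z^{v^*})$ from $\xa_\iota$ to $\xb$, and stays in $\xb$ until it returns to $\xo$. The tag weights are common to all active states. So the principal paths have total weight
$$
\Psi\,f(\xb,\xo)\,(Z_0u_0+Z_1u_1),
$$
where $\Psi$ is $(1-\delta)^{-1}$ times the sum, over the times of departure and return, of the product of the tag weights at the active times. It does not depend on $\theta$. The term for the whole record gives $\Psi\geq ce^{\gamma L}$. By Lemma \ref{lem:word}(i), the principal paths thus weigh at least $ce^{\gamma L}L^{-12}n^{-2}$.

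Relative to this, by \eqref{eq:knull}, the paths with $k\geq3$ weigh at most $CL^{477}/n=o(1)$. Any other path is idle throughout one flank. Such paths have relative weight at most $Cn^2L^{12}e^{-\gamma L/3}$, which is $o(1)$ because $\gamma L\geq cq$. Multiplying the factors of all the segments completes the proof.
\end{proof}

The next lemma explains why a prefix of linear length does not displace the posterior. A visit to the active states needs two null factors, so its effect on the likelihood is of second order in $\Delta$. For $\Delta=|\theta-\theta^*|\leq\kappa/2$ and $y\in\Sigma'\cup\{s_\xo\}$, put
$$
Q_y(x,x')=\frac{f(x,x')g(x',y)}{f(\xo,\xo)g(\xo,y)} .
$$

\begin{lem}\label{lem:idle}
Let $y_1\cdots y_k$ be a subword of the prefix that ends with $s_\xo$ and meets no target record.
\begin{enumerate}
\item[(i)] If $\Delta\leq\kappa/2$, then $\|Q_{y_1}\cdots Q_{y_k}\|\leq Ce^{Cn'\Delta^2}$.
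\item[(ii)] If $\theta\in\Theta_n$, then $(Q_{y_1}\cdots Q_{y_k})(\xo,\xo)=1+o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
We always have $Q_y(\xo,\xo)=1$, and $Q_y$ is within $C\Delta$ of its value at $\theta^*$. At $\theta^*$ it is block diagonal, with active block $H_y=\chi W(\sigma)$ for a letter $\sigma$ with tag weight $\chi$, and $H_{s_\xo}=0$. For $0\leq t<k$ let
$$
\Gamma_t=1+\sum_{\ell=1}^{k-t}\|H_{y_{t+1}}\cdots H_{y_{t+\ell}}\| .
$$
If $y_{t+1}$ lies in no record, then $\Gamma_t\leq C$. If it lies in a record of $v\neq v^*$, then Lemma \ref{lem:word}(ii) and \eqref{eq:drift} give
$$
\Gamma_t\leq1+C\sum_{\ell\geq1}\ell^{150}e^{-c\ell|v-v^*|_2^2}\leq C|v-v^*|_2^{-302}.
$$
Since $D>604$, we have $\sum_{v\neq v^*}|v-v^*|_2^{-604}\leq Cq^D$. Therefore
\begin{equation}
\sum_t\Gamma_t\leq\sum_t\Gamma_t^2\leq Cn',\qquad\max_t\Gamma_t\leq Cq^{302}\leq CL^{101}.\label{eq:gamma}
\end{equation}

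Let $h_t=Q_{y_{t+1}}\cdots Q_{y_k}\mathbf{1}$, let $h_t^+$ be its active part, and let $\bar h_t=\max_{t'\geq t}|h_{t'}|$. Then $|h_t^+-H_{y_{t+1}}h_{t+1}^+|\leq C\Delta\bar h_{t+1}$. Iterating this and using $H_{y_k}=0$ gives
$$
|h_t^+|\leq C\Delta\Gamma_t\bar h_{t+1}\qquad(t<k).
$$
With $\Delta'=\max_{x\neq\xo}f(\xo,x)\leq\Delta$, we also have $h_t(\xo)\leq h_{t+1}(\xo)+C\Delta'|h_{t+1}^+|$. It follows that $\bar h_{k-1}\leq1+C\Delta$ and
$$
\bar h_t\leq\bar h_{t+1}\max\{1+C\Delta'\Delta\Gamma_{t+1},\ C\Delta\Gamma_t\}\qquad(t<k-1).
$$
Part (i) follows from \eqref{eq:gamma} and $\max\{1+r,r'\}\leq e^{r+r'^2}$ for $r,r'\geq0$.

On $\Theta_n$ we have $C\Delta\Gamma_t\leq CL^{102}/\sqrt n\leq1$, so the maximum is attained by its first term. Also $\Delta'\Delta\sum_t\Gamma_t\leq CL^5/\sqrt n=o(1)$. Hence $\bar h_0\leq1+o(1)$. The path that stays in $\xo$ gives the lower bound $1$ in (ii).
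\end{proof}

\begin{lem}\label{lem:word}
Let $N\geq2$, $z\in\{0,1\}^N$ and $i<N$, and put $Z_\iota=W(w(z))(\xa_\iota,\xb)$.
\begin{enumerate}
\item[(i)] $Z_{z_i}\geq\lambda^2$ and $Z_{z_i}\geq2Z_{1-z_i}$.
\item[(ii)] For any $k$, each subword $w'$ of ${\vdash}^k\,w(z)\,{\dashv}^k$ of length $\ell\geq1$ satisfies $\|W(w')\|\leq C\ell^{150}$.
\end{enumerate}
\end{lem}

\begin{proof}
The \emph{tokens} are the tests, the data pairs and the single letters $\ominus$, $\vdash$, $\dashv$. At the end of a token, a path of positive weight is in $\xa_0$, $\xa_1$ or $\xb$. Within $w(z)$, staying in $\xa_\iota$ has weight $1$. The only way to pass between these three states over a token is from $\xa_\iota$ to $\xb$ on a data pair $\iota\,\bullet$, and this has weight $\lambda^2$.

\emph{Step 1: one test.} Over $\ell'$ consecutive test letters of the test for a centre $\mu$ of level $j\equiv l$, the logarithms of the weights of $\xh_2$ sum to within $3$ of
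\begin{equation}
\ell'\big(G_j\beta_j^{-9}-(\xi_l-\mu)^2\big).\label{eq:h2}
\end{equation}
Two paths cross the test from $\xb$ to $\xb$. One stays in $\xb$ and has weight $1$. The other passes through $\xh_1,\xh_2,\xh_3$, and the weight of $\xh_1$ cancels the product $\lambda^4/2$ of its edge weights. So the test multiplies the weight of $\xb$ by $e^{\psi(\mu)}=1+e^{\psi'}$, where $\psi'$ is within $3$ of $G_j-\beta_j^9(\xi_l-\mu)^2$.

If $\mu=\mu_j(i)$, then $|\xi_l-\mu|\leq2\beta_j^{-6}$, and so $|\psi(\mu)-G_j|\leq4$. Every other centre of level $j$ has $|\xi_l-\mu|\geq\beta_j^{-4}/2$. The values of $\psi$ at these other centres are positive and, as $\beta$ is large, sum to at most $\beta_j^2e^{G_j+3-\beta_j/4}\leq1$. Let $\phi_j(d)$ be the sum of $\psi$ over the centres of level $j$ with digit $d$. Then $\phi_j(i_j)\geq G_j-4$, and $\phi_j(d)\leq1$ for $d\neq i_j$. Define
\begin{equation}
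\rho_j=\sum_d\phi_j(d)-G_j\in[-5,5],\qquad\rho=\sum_{j<J}\frac{\rho_j}{P_j}\in[-10,10].\label{eq:rho}
\end{equation}
This is not circular, since tests contain no letter $0$ or $1$.

\emph{Step 2: proof of (i).} The paths that cross to $\xb$ at position $t$ have total weight $\lambda^2e^{S(t)}$, where $S(t)$ is the log-weight from $\xb$ to $\xb$ of the rest of the word. At level $j$, this rest contains item 3 of the block of $t$, and $\lfloor t/P_j\rfloor$ further blocks. It also contains $t$ data pairs. Writing $\{\cdot\}$ for the fractional part, we get
$$
S(t)=\sum_{j<J}\big(\phi_j(t_j)+\rho_j\lfloor t/P_j\rfloor\big)-\rho t=\sum_{j<J}\big(\phi_j(t_j)-\rho_j\{t/P_j\}\big).
$$
In particular $S(i)\geq\sum_j(G_j-9)\geq0$. Since $\{t/P_j\}=\sum_{k<j}t_kP_k/P_j$,
$$
\sum_{j<J}\big|\{t/P_j\}-\{i/P_j\}\big|\leq\sum_{k:\,t_k\neq i_k}\ \sum_{j>k}\frac{P_{k+1}}{P_j}\leq2\,\#\{k:t_k\neq i_k\}.
$$
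Hence $S(t)-S(i)\leq\sum_{k:\,t_k\neq i_k}(15-G_k)$. As $e^{-G_k}\leq\beta_k^{-2}$ and $\beta$ is large,
$$
\sum_{t\neq i}e^{S(t)-S(i)}\leq\prod_{k\geq0}(1+e^{15}/\beta_k)-1\leq\frac12 .
$$
Part (i) follows, because $Z_\iota=\lambda^2\sum_{t:\,z_t=\iota}e^{S(t)}$.

\emph{Step 3: proof of (ii).} First consider a run of whole tokens of $w(z)$ with at most $\ell$ letters. Split its log-weight from $\xb$ to $\xb$ by levels. Level $j$ is charged with its own tests and letters $\ominus$, and with $-\rho_j/P_j$ for each data pair. Over a block of level $j$ with $P_j$ positions, these charges sum to zero. Over any block of level $j$, the positive ones sum to at most $G_j+10$. Only the first block of level $j$ in $w(z)$ can have fewer than $P_j$ positions. So only the first and last blocks that the run meets can contribute, and level $j$ gives at most $2(G_j+10)\leq6\log\beta_j$. Summed over the levels with $\beta_j\leq\ell$, this is at most $144\log\ell$.

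If $\beta_j>\ell$, the run contains no test of level $j$. That level then gives at most $5\ell/P_j\leq5\beta_j/P_j$, and these terms have a bounded sum by \eqref{eq:summable}. So the weight of the run from $\xb$ to $\xb$ is at most $C\ell^{144}$. Summing over the crossing position, its weight from $\xa_\iota$ to $\xb$ is at most $C\ell^{145}$. Adding tokens $\vdash$ or $\dashv$ does not increase these weights.

Next consider a subword of one token, of length at most $\ell$, with any active initial state. Only $\xa_0,\xa_1,\xb,\xh_2$ give weight to test letters, and no edge joins two of them. So the number of paths of positive weight is bounded. Put $U=\beta_j^9$, so that $G_j\leq\log U$. By \eqref{eq:h2} and convexity, $\xh_2$ collects at most $e^3U^{\ell'/U}\leq e^3(1+\ell')$ on $\ell'\leq U$ test letters. The subword therefore has norm at most $C\ell$.

Any other subword consists of a non-empty final piece of a token, a run of whole tokens and an initial piece of a token. Its norm is at most $C\ell^{147}$.
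\end{proof}

\begin{lem}\label{lem:ident}
For every $\theta$ and every probability $\nu$ on $\mathsf{X}$, some relabelling of $\theta$ satisfies $|\theta-\theta^*|\leq C|\cT(\theta,\nu)-\cT^*|$.
\end{lem}

\begin{proof}
We may assume that $r=|\cT(\theta,\nu)-\cT^*|$ is smaller than a suitable constant. Define the $K\times K$ matrices $\bar g(x,x')=g(x,s_{x'})$, $V=f\bar g$, $E_y=\diag g(\cdot,y)$ and
$$
\cT_y=\big(\cT(\theta,\nu)(s_x,y,s_{x'})\big)_{x,x'}=\bar g^{\top}\diag(\nu)fE_yV,\qquad\cT_+=\sum_y\cT_y=\bar g^{\top}\diag(\nu)fV .
$$
A star denotes the value at $(\theta^*,\nu^*)$. The matrix $\bar g^*$ is diagonal with entries at least $1/2$, and $f^*$ is fixed and strictly diagonally dominant. So $V^*$ and $\cT_+^*$ have bounded inverses. Hence $\cT_+$ and $V$ are invertible, and
$$
V^{-1}E_yV=\cT_+^{-1}\cT_y=(V^*)^{-1}E_y^*V^*+\mathcal{O}(r).
$$
With $U=V(V^*)^{-1}$ this reads $E_yU=U(E_y^*+\mathcal{O}(r))$. For each $x$, let $\varsigma(x)$ maximize $|U(x,\cdot)|$. The entry $(x,\varsigma(x))$ of the last identity gives $g(x,y)=g^*(\varsigma(x),y)+\mathcal{O}(r)$ for all $y$. The traces of $E_y$ and $E_y^*$ differ by $\mathcal{O}(r)$. For $y=s_{x'}$, this shows that $x'$ has exactly one preimage under $\varsigma$. So after relabelling, $g=g^*+\mathcal{O}(r)$.

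The law of the first two letters, restricted to private letters, is $\bar g^{\top}\diag(\nu)f\bar g$. Therefore $\diag(\nu)f=\diag(\nu^*)f^*+\mathcal{O}(r)$. The row sums give $\nu=\nu^*+\mathcal{O}(r)$, and then $f=f^*+\mathcal{O}(r)$.
\end{proof}

\begin{lem}\label{lem:small}
For every $n\geq1$, $y_{1:n}$ and $a>0$, the posterior probability that some entry of $\theta$ is below $a$ is at most $C(na)^\alpha$.
\end{lem}

\begin{proof}
Given the hidden path, each entry has a Beta law with first parameter at least $\alpha$ and second parameter at most $n+m\alpha$. It is therefore stochastically at least Beta$(\alpha,n+m\alpha)$, whose density at $r$ is at most $Cn^\alpha r^{\alpha-1}$. Integrate over $[0,a]$ and sum over the entries.
\end{proof}

\section{Proofs for Bias}\label{app:b}

Given Theorem \ref{theo:ret}, what remains is the standard entropy bound for the index problem.

\begin{proof}[Proof of Theorem \ref{theo:bias}]
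Suppose that an algorithm with $M$ bits has bias below $1/2-\varepsilon$ on every sequence of length $n$. Apply Theorem \ref{theo:ret} with $\varepsilon/2$. Let $z$ be uniform on $\{0,1\}^B$ and independent of the seed, and let $S$ be the memory after the prefix $y'(z)$. To guess $z_j$, continue the algorithm from $S$ on $y''(j)$, and answer $1$ with probability $\hat\varphi$. The guess depends on $z$ only through $S$, and it is right with probability at least $(1+\varepsilon)/2$. Write $I$ for mutual information in bits and $H_2$ for the binary entropy. By the independence of the bits and Fano's inequality,
$$
M\geq I(z;S\,|\,\mathrm{seed})\geq\sum_{j=1}^BI(z_j;S\,|\,\mathrm{seed})\geq B\Big(1-H_2\Big(\frac{1+\varepsilon}2\Big)\Big)\geq\frac{c_0\varepsilon^2}{2}\,n .
$$
So any $c_1<c_0\varepsilon^2/2$ will do.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ext}]
For (i), apply Theorem \ref{theo:ret} at time $n-1$, with $\varepsilon$ so small that $(1-\varepsilon)/\varepsilon>A^2$. The ratio of the marginal likelihoods of $y'(z)y''(j)1$ and $y'(z)y''(j)2$ exceeds $A^2$ if $z_j=1$, and is below $A^{-2}$ if $z_j=0$. Run both continuations from the memory left by $y'(z)$, and compare the outputs. This recovers $z_j$ with probability at least $4/5$, so the entropy bound gives $M\geq B(1-H_2(4/5))$.

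For (ii), the new posterior is the old one conditioned on all entries being at least $a$. By Lemma \ref{lem:small}, expectations of functions with values in $[0,1]$ change by at most $C(na)^\alpha$. Choose $c_2$ so that this is at most $\varepsilon/4$ when $na\leq c_2$. Apply Theorem \ref{theo:ret} with $\varepsilon/4$ and repeat the proof of Theorem \ref{theo:bias}. The last assertion is the case $n=\lfloor c_2/a\rfloor$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{anandkumar} Anandkumar, A., Hsu, D. \& Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. \emph{Proc. COLT}.

\bibitem{brown} Brown, G., Bun, M. \& Smith, A. (2022). Strong memory lower bounds for learning natural models. \emph{Proc. COLT}. arXiv:2206.04743.

\bibitem{chang} Chang, J. T. (1996). Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.}, {\bf 137}, 51--73.

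\bibitem{chopin} Chopin, N., Jacob, P. E. \& Papaspiliopoulos, O. (2013). SMC$^2$: an efficient algorithm for sequential analysis of state space models. \emph{J. R. Statist. Soc. B}, {\bf 75}, 397--426.

\bibitem{crisan} Crisan, D. \& M\'iguez, J. (2017). Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models. \emph{Adv. Appl. Probab.}, {\bf 49}. arXiv:1603.09005.

\bibitem{fearnhead} Fearnhead, P. (2002). Markov chain Monte Carlo, sufficient statistics, and particle filters. \emph{J. Comp. Graph. Statist.}, {\bf 11}, 848--862.

\bibitem{feng} Feng, P. \& Meng, C. (2026). Recursive memory for prediction and generation. arXiv:2611.13760.

\bibitem{han} Han, Y., Jiang, T. \& Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. \emph{Proc. COLT}. arXiv:2404.15454.

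\bibitem{hayashi} Hayashi, M. \& Tan, V. Y. F. (2018). Minimum rates of approximate sufficient statistics. \emph{IEEE Trans. Inform. Theory}, {\bf 64}. arXiv:1612.02542.

\bibitem{jacob} Jacob, P. E. (2015). Sequential Bayesian inference for implicit hidden Markov models and current limitations. \emph{ESAIM Proc. Surveys}, {\bf 51}. arXiv:1505.04321.

\bibitem{kantas} Kantas, N., Doucet, A., Singh, S. S., Maciejowski, J. \& Chopin, N. (2015). On particle methods for parameter estimation in state-space models. \emph{Statist. Sci.}, {\bf 30}, 328--351.

\bibitem{kremer} Kremer, I., Nisan, N. \& Ron, D. (1999). On randomized one-round communication complexity. \emph{Comput. Complexity}, {\bf 8}, 21--49.

\bibitem{munteanu} Munteanu, A., Schwiegelshohn, C., Sohler, C. \& Woodruff, D. P. (2018). On coresets for logistic regression. \emph{Proc. NeurIPS}. arXiv:1805.08571.

\bibitem{rabin} Rabin, M. O. (1963). Probabilistic automata. \emph{Inform. Control}, {\bf 6}, 230--245.

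\bibitem{raz} Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. \emph{Proc. FOCS}.

\bibitem{schwartz} Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}, {\bf 4}, 10--26.

\bibitem{sharan} Sharan, V., Kakade, S., Liang, P. \& Valiant, G. (2018). Prediction with a short memory. \emph{Proc. STOC}. arXiv:1612.02526.

\bibitem{siegelmann} Siegelmann, H. T. \& Sontag, E. D. (1994). Analog computation via neural networks. \emph{Theoret. Comput. Sci.}, {\bf 131}, 331--360.

\bibitem{storvik} Storvik, G. (2002). Particle filters for state-space models with the presence of unknown static parameters. \emph{IEEE Trans. Signal Process.}, {\bf 50}, 281--289.

\bibitem{zhou} Zhou, Y. \& Jasra, A. (2015). Biased online parameter inference for state-space models. arXiv:1503.00266.

\end{thebibliography}

\end{document}
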